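# What Is Consistent Broadcast Worth in Byzantine Decentralized Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

MoNNA is an asynchronous learning algorithm for $n$ nodes, $f$ of which are Byzantine. Its nodes exchange models by signed echo broadcast, which rules out equivocation, and move on after $n-f$ messages. Its guarantees stop at $n>5f$, a threshold that approximate agreement reaches without any signature. We ask how much resilience the broadcast can actually provide.

We show that, given an upper bound on data heterogeneity, it moves the exact threshold for learning a common model from $5f$ to $3f$. Our algorithm, EchoClip, uses one broadcast per iteration and converges for every $n>3f$. When $f/n$ is bounded away from $1/3$, its error is order-optimal, and its gradient cost matches, up to a logarithm, the cost that MoNNA attains for $n\ge 11f$. This holds although the mixing criterion behind MoNNA cannot be met by any protocol in this model when $n\le4f$.

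We also determine the best possible error. If honest gradients differ by at most $R$, the smallest gradient norm that can be guaranteed is
$$\frac{2f}{n-f}\left\lfloor\frac{n-2f}{n-3f}\right\rfloor R$$
in dimension one, and at most $\sqrt2$ times this value in every dimension.

## 1 Introduction

Peer-to-peer learning removes the trusted server, and with it the single copy of the model. Each node keeps its own copy, and Byzantine nodes and network delays can drive the copies apart. The simplest way to cope with delays is to work in rounds: a node broadcasts, collects $n-f$ messages, and discards those that arrive later.

Farhadkhani, Guerraoui, Gupta, Hoang, Pinot and Stephan [9] showed that learning in such rounds can be efficient. Their algorithm, MoNNA, needs $O\big(\frac{1+f}{n\epsilon^2}\big)$ gradients per node when $n\ge11f$. It extends to $n>5f$ with more rounds and an extra factor $1+f$. They leave the range $3f<n\le5f$ open. Their analysis rests on *$(\alpha,\lambda)$-reduction*: mixing must multiply the variance of the honest models by at most $\alpha<1$, and the squared shift of their mean must be at most proportional to that variance.

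MoNNA pays for signed echo broadcast (SEB), which stops a Byzantine node from delivering different messages to different peers. The return on this expense is unclear. Approximate agreement tolerates $n>5f$ in unsigned rounds [7], and cannot do better there [3]. Learning is possible for $n>3f$ [8], but the known method uses reliable broadcast and waits for particular messages, so it leaves the round structure. We therefore ask:

**How many Byzantine nodes can round-based learning tolerate once equivocation is ruled out, and with what error?**

**Contributions.** We answer both parts of the question.

1. **One broadcast per iteration suffices for $n>3f$.** EchoClip clips differences between models at a fixed radius shared by all nodes. For $n\ge(3+\eta)f$, it reaches error $O(\frac fnR^2)+\epsilon$ with a leading cost of $\tilde O\big(\frac{1+f}{n\epsilon^2}\big)$ gradients per node, where $R$ bounds the heterogeneity (Theorem 1).

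2. **The optimal error is a staircase.** Under uniformly bounded heterogeneity, it jumps at $n/f=4,\ 3+\frac12,\ 3+\frac13,\dots$. Under the mean-square assumption of [9], the optimal squared error is $\Theta\big(\frac{fn}{(n-3f)^2}R^2\big)$. This exceeds the error of a trusted server by a factor $\Omega\big(\frac n{n-3f}\big)$ (Theorem 2).

3. **Both ingredients are necessary.** Without consistency, no error bound is possible for $n\le5f$. For $n\le4f$, the error must grow with the heterogeneity that the algorithm is prepared for, even on homogeneous data. In particular, $(\alpha,\lambda)$-reduction is impossible there (Theorem 3).

**Technical challenges.** Reduction forces nodes that already agree to stay where they are. We give up this property and let the adversary drag the honest nodes at a bounded speed. Learning absorbs the drag as a gradient bias. In exchange, we can use a rule under which a consistent message never increases the distance between two nodes that receive it.

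The optimal error requires understanding all protocols, with any number of rounds. We prove that every long chain of indistinguishable executions has a shortcut one round earlier, and we turn this fact into a protocol.

## 2 Preliminaries: Background and Problem Formulation

Let $\mathcal H\subset[n]$ be the unknown set of honest nodes. Throughout, $f\ge1$ and
$$h:=|\mathcal H|=n-f\ge2,\qquad s:=n-3f .$$
For vectors $(x^{(i)})_{i\in\mathcal H}$, we write $\bar x$ for their mean, $\operatorname{diam}(x)$ for their Euclidean diameter, and
$$\Gamma(x):=\frac1{h^2}\sum_{i,j\in\mathcal H}\|x^{(i)}-x^{(j)}\|^2=\frac2h\sum_{i\in\mathcal H}\|x^{(i)}-\bar x\|^2 .$$
Both $\sqrt\Gamma$ and $\operatorname{diam}$ are seminorms, and $\sqrt\Gamma\le\operatorname{diam}$. A protocol with inputs $x$ and outputs $x_+$ is an $(\alpha,\lambda)$-reduction [9] if it always ensures $\Gamma(x_+)\le\alpha\Gamma(x)$ and $\|\bar x_+-\bar x\|^2\le\lambda\Gamma(x)$.

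### 2.1 Losses

Honest node $i$ has a loss $Q^{(i)}:\mathbb R^d\to\mathbb R$, possibly non-convex, and $Q:=\frac1h\sum_{i\in\mathcal H}Q^{(i)}$. All nodes start from a point $\theta_1$ with $Q(\theta_1)-\inf Q\le\Delta$.

**Assumption 1** (Smoothness). Each $\nabla Q^{(i)}$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). Node $i$ can draw independent unbiased estimates of $\nabla Q^{(i)}(\theta)$ with mean squared error at most $\sigma^2$.

**Assumption 3** (Mean-square heterogeneity). For every $\theta$, $\Gamma\big((\nabla Q^{(i)}(\theta))_i\big)\le R^2$.

These are the assumptions of [9]. We also consider the stronger condition used in [8].

**Assumption 3′** (Uniform heterogeneity). For every $\theta$, $\operatorname{diam}\big((\nabla Q^{(i)}(\theta))_i\big)\le R$.

### 2.2 Asynchronous rounds

In a round, every honest node broadcasts one message. The adversary sees the whole past, including these messages. It then chooses the Byzantine messages and, for each honest $i$, a set $V_i\ni i$ of $h$ senders. Node $i$ receives their messages, labelled by sender, and nothing else.

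In a **plain** round, a Byzantine node may send different messages to different nodes. In a **consistent** round, it has a single message, which each honest node either receives or misses.

For $n>3f$, SEB implements consistent rounds with $O(n)$ messages per node [5, 9]. As in MoNNA, we use SEB as a black box: the learning algorithm does not handle signatures.

### 2.3 Learning a common model

**Definition 1.** An execution achieves *$(\epsilon,\rho)$-learning* if the honest nodes output lists $\theta^{(i)}_1,\dots,\theta^{(i)}_T$ satisfying

- *accuracy:* $\frac1T\sum_{t=1}^T\|\nabla Q(\theta_t^{(i)})\|^2\le\epsilon$ for all $i\in\mathcal H$;
- *agreement:* $\operatorname{diam}(\theta_t)\le\rho$ for all $t$.

A single model is obtained by drawing $t$ uniformly after the run. Agreement is part of the problem in [8]. It is not required in [9], although MoNNA provides it in mean square. Our lower bounds rely on it.

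**Definition 2.** A constant $c$ is *attainable* if the following holds for all $L,\sigma,\Delta,R$ and all $\epsilon,\rho,p>0$. Some algorithm, given these parameters, achieves $(cR^2+\epsilon,\rho)$-learning with probability at least $1-p$, on every instance and against every adversary. The *error floor* is the infimum of the attainable constants. We denote it by $c_2$ under Assumptions 1, 2, 3, and by $c_\infty$ under Assumptions 1, 2, 3′.

## 3 EchoClip: The Algorithm

Let $\operatorname{clip}_r$ be the projection onto the ball of radius $r$ centered at the origin. EchoClip has three components.

**Clipping at a common radius.** Node $i$ mixes the models it receives as follows:
$$\operatorname{Mix}^{(i)}_r(x):=x^{(i)}+\frac1n\sum_{j\in V_i}\operatorname{clip}_r\big(x^{(j)}-x^{(i)}\big).$$
This is the self-centered clipping of [13]. It is essential here that $r$ is the same at all nodes and does not adapt to the messages.

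**Trimmed gradients.** Given $h$ vectors, the trimmed mean $\operatorname{TM}$ [21] removes the $f$ smallest and $f$ largest entries in each coordinate and averages the rest.

**Gradient estimates.** Fix a batch size $b\ge1$ and a confidence parameter $\ell\ge1$. A node first draws $\lceil8\ell\rceil$ stochastic gradients. It picks one, $g_0$, that lies within $4\sigma$ of more than half of them, or the first one if none does. It then draws fresh stochastic gradients $X_1,\dots,X_b$ and returns
$$g=g_0+\frac1b\sum_{k=1}^b\operatorname{clip}_\tau(X_k-g_0),\qquad\tau:=\sigma\sqrt{hb/\ell}.\tag{1}$$
This follows standard ideas from heavy-tailed mean estimation [17].

> **Algorithm 1: EchoClip at an honest node $i$**
>
> Set $\theta^{(i)}_1=\theta_1$. For $t=1,\dots,T$:
>
> 1. **Local step.** Compute $g^{(i)}_t$ at $\theta_t^{(i)}$ using (1).
> 2. **Coordination step.** Broadcast $(\theta_t^{(i)},g_t^{(i)})$, collect the messages of $n-f$ nodes $V_i\ni i$, and set
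> $$\theta_{t+1}^{(i)}=\operatorname{Mix}^{(i)}_r(\theta_t)-\gamma\operatorname{TM}\big(g_t^{(j)}:j\in V_i\big).$$
>
> **Output:** $\theta^{(i)}_1,\dots,\theta^{(i)}_T$.

Each message holds two vectors, and the coordination step takes $O(nd)$ time.

## 4 Theoretical Analysis

### 4.1 Main convergence result

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that rounds are consistent, and that $n>3f$. For $p\in(0,1)$, let*
$$\kappa:=\frac{fn^2}{s^3},\qquad\ell:=\ln\frac{(n+4)T}{p},\qquad\nu:=20\sigma\sqrt{\ell/b},\qquad G:=R+2\nu .$$
*Run Algorithm 1 with $0<\gamma\le\frac1{4L\max\{1,\sqrt\kappa\}}$ and $r=4\gamma\sqrt\kappa\,G$. With probability at least $1-p$, it achieves $(\epsilon,r)$-learning for*
$$\epsilon=\frac{4\Delta}{\gamma T}+54\,\kappa\,G^2 .$$
*The same holds in plain rounds when $n>5f$, with $s$ replaced by $n-5f$.*

*Proof sketch.* Suppose the honest models have diameter at most $r$. Then honest differences are not clipped, so an honest message pulls all its receivers to the same point. A Byzantine message $z$ acts through the map $x\mapsto x+\operatorname{clip}_r(z-x)$, which is non-expansive. The Byzantine messages therefore contribute at most $fr/n$ to the new distance between two nodes. The messages that these two nodes miss contribute at most $2fr/n$. This leaves a margin of $sr/n$ for the gradient step. Meanwhile, mixing drags the mean by at most $2fr/n$, which is proportional to $\gamma$. Appendix A gives the full proof. ∎

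If $n\ge(3+\eta)f$, then $\kappa\le(1+3/\eta)^3f/n$. Taking the largest allowed $\gamma$, $T=\lceil8\Delta/(\gamma\epsilon)\rceil$ and $b=\Theta(1+\kappa\sigma^2\ell/\epsilon)$ gives the following.

**Corollary 1.** *Fix $\eta>0$, and let $n\ge(3+\eta)f$ and $\epsilon\le L\Delta$. With probability at least $1-p$, EchoClip reaches accuracy $O(\frac fnR^2)+\epsilon$ in $O(L\Delta/\epsilon)$ consistent rounds. The number of gradients per node is*
$$O\left(\Big(\frac fn\cdot\frac{L\Delta\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon}\Big)\log\frac{nL\Delta}{p\epsilon}\right).$$

An error of order $\frac fnR^2$ is unavoidable even with a trusted server [15]. Appendix A.4 shows how to obtain the guarantee in expectation, and how to make the disagreement arbitrarily small without further gradients.

| Algorithm | Communication per iteration | Tolerance | Gradients per node |
|---|---|---|---|
| LEARN with RB-TM [8] | several reliable broadcasts | $n>3f$ | $O(1/\epsilon^5)$ |
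| MoNNA [9] | one SEB | $n\ge11f$ | $O\big(\frac{1+f}{n\epsilon^2}\big)$ |
| MoNNA [9] | $O(\log n)$ SEBs | $n\ge(5+\eta)f$ | $O\big(\frac{(1+f)^2}{n\epsilon^2}\big)$ |
| EchoClip | one SEB | $n\ge(3+\eta)f$ | $\tilde O\big(\frac{1+f}{n\epsilon^2}\big)$ |
| EchoClip | one unsigned broadcast | $n\ge(5+\eta)f$ | $\tilde O\big(\frac{1+f}{n\epsilon^2}\big)$ |

*Table 1: Leading terms as $\epsilon\to0$. EchoClip uses $R$ to set its radius, whereas MoNNA does not need to know $R$.*

### 4.2 The optimal error floor

For $n>3f$, define
$$N:=\Big\lfloor\frac fs\Big\rfloor+1=\Big\lfloor\frac{n-2f}{n-3f}\Big\rfloor,\qquad C:=\frac{2fN}{h}.$$
Since $f<Ns$, we have $h=2f+s\le3Ns$, and hence
$$C\ge\frac{2f}{3s}.\tag{2}$$

**Theorem 2.** *In consistent rounds, for all $n>3f$ and $d\ge1$,*
$$C^2\le c_\infty\le\frac{2d}{d+1}\,C^2\qquad\text{and}\qquad\frac15\cdot\frac{fn}{s^2}\le c_2\le32\,\frac{fn}{s^2}.$$
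*In particular, $c_\infty=C^2$ when $d=1$.*

*Proof sketch.* For the lower bounds, we build a chain of $2N$ executions in which some honest node can never tell one execution from the next. Agreement forces nearly the same output along the chain, while the minimizer moves by $2CR$ (Appendix B).

For the upper bounds, we count the Byzantine messages needed to sustain a chain without shortcuts. Such a chain has at most $2N$ executions and moves the honest mean by at most $2CR$. Each node encloses the means of the executions near its own view in a smallest ball. Averaging the centers over many neighborhood sizes yields agreement (Appendix C). ∎

**The steps.** For $n>4f$, the constant $C$ equals the lower bound $2f/h$ of [8]. At $n=4f$ it doubles, and it diverges as $n/f$ approaches $3$.

**Comparison with a server.** A trusted server that receives $n-f$ gradients and applies $\operatorname{TM}$ has floor at most $f/s$, by Lemma 2 below. Having to agree in rounds multiplies this by at least $n/(5s)$.

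**Efficiency.** The protocol behind the upper bounds sends full histories and is not efficient. EchoClip's floor is within a factor $O(n/s)$ of $c_2$. Under Assumption 3′, a simpler variant has floor at most $(2f/s)^2$ (Appendix A.4). By (2), its gradient norm is within a factor $3$ of optimal for every $n>3f$.

### 4.3 Necessity of consistency and of a known bound

**Theorem 3.**

*(i) We have $c_2=c_\infty=\infty$ in plain rounds if $n\le5f$, and in consistent rounds if $n\le3f$.*

*(ii) Let rounds be consistent, with $3f<n\le4f$, $L=1$, $\sigma=0$ and $\Delta\ge2N^2R^2$. Suppose that an algorithm has agreement $\rho$ on every instance satisfying Assumption 3′, and accuracy $\epsilon$ on every instance with identical honest losses, each with probability greater than $1-\frac1{2N}$. Then*
$$\sqrt\epsilon\ge(N-1)(R-\rho).$$

*(iii) For $3f<n\le4f$, no number of consistent rounds gives an $(\alpha,\lambda)$-reduction with $\alpha<1$ and $\lambda<\infty$.*

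Theorems 1 and 3(i) show that the exact thresholds are $5f$ without consistency and $3f$ with it. Part (iii) shows that an analysis based on reduction cannot reach the second threshold.

## 5 Conclusion & Discussion

Consistent broadcast raises the tolerable fraction of Byzantine nodes in round-based learning from $1/5$ to $1/3$. Beyond $1/4$, an algorithm must commit to a heterogeneity bound and accept an error proportional to it.

Two quantitative gaps remain. We do not know whether an efficient algorithm attains $O(c_2)$ uniformly as $n/f\to3$, or whether the factor $\frac{2d}{d+1}$ is needed. We have not evaluated EchoClip experimentally.

**Robust mixing.** Self-centered clipping for decentralized learning is due to He, Karimireddy and Jaggi [13]. Gaucher, Dieuleveut and Hendrikx [12] use an adaptive radius to tolerate a fraction $1/5$ on synchronous complete graphs, and note that a fixed radius violates their robustness criterion. Variance bounds for the trimmed mean, like Lemma 2, appear in [2]. What is new in Theorem 1 is the use of a common radius together with consistency.

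**Agreement with a known spread.** The closest ancestor of our mixing lemma is clock synchronization, where a bound on the initial spread is also given [16, 18]. Lamport and Melliar-Smith [16] obtain a factor $3f/n$ in a synchronous system by discarding distant values. Lemma 1 keeps this factor under asynchrony. Delphi [4] also combines a known range with relaxed validity, for scalars and with waiting rules that depend on message contents.

**Limits of rounds.** Attiya, Flam and Welch [3] prove that approximate agreement fails in plain rounds for $n\le5f$. Their proof uses the requirement that unanimous inputs be preserved. Theorem 3(i) shows that the barrier survives without it. Our chains use the covering technique of [10]. Indistinguishability graphs are classical (see, e.g., [11]), and smallest enclosing balls have been used for approximate agreement [19]. The passage from averaging to learning follows [8]. To our knowledge, the shortcut bound (Lemma 5) and the staircase are new.

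**Scope.** Our lower bounds concern the model of Section 2.2. They do not apply to protocols that wait for particular messages [1, 8] or forward signatures as evidence [6].

## A Convergence of EchoClip

We use two elementary inequalities. First, by smoothness, for $\gamma\le1/L$ and any vector $e$,
$$Q\big(\theta-\gamma(\nabla Q(\theta)+e)\big)\le Q(\theta)-\tfrac\gamma2\|\nabla Q(\theta)\|^2+\tfrac\gamma2\|e\|^2.\tag{3}$$
Second, if $\bar x_S$ is the mean over a set $S\subseteq\mathcal H$ of size $z\ge1$, then
$$\|\bar x_S-\bar x\|^2\le\frac{h-z}{2z}\,\Gamma(x).\tag{4}$$
This is trivial for $z=h$. Otherwise, the variance $\Gamma(x)/2$ is at least the between-group variance of $S$ and its complement, which equals $\frac z{h-z}\|\bar x_S-\bar x\|^2$.

### A.1 Skeleton of the proof

**Step I: Mixing.**

**Lemma 1.** *Suppose that $\operatorname{diam}(x)\le r$, and let $x_+^{(i)}=\operatorname{Mix}_r^{(i)}(x)$. Then $\|\bar x_+-\bar x\|\le2fr/n$. Moreover, $\operatorname{diam}(x_+)$ is at most $3fr/n$ in a consistent round, and at most $5fr/n$ in a plain round.*

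**Step II: Gradient aggregation.**

**Lemma 2.** *If $n>3f$, then in either kind of round, every honest node $i$ satisfies*
$$\big\|\operatorname{TM}(g^{(j)}:j\in V_i)-\bar g\big\|^2\le\frac f{n-3f}\,\Gamma(g).$$

**Step III: Noise.** Let $\xi_t^{(i)}:=g_t^{(i)}-\nabla Q^{(i)}(\theta_t^{(i)})$.

**Lemma 3.** *Let $\ell$ and $\nu$ be as in Theorem 1, and let the points $\theta_t^{(i)}$ be determined by the past. With probability at least $1-p$, for all $t\le T$,*
$$\|\bar\xi_t\|\le\nu/\sqrt h\qquad\text{and}\qquad\sum_{i\in\mathcal H}\|\xi_t^{(i)}\|^2\le h\nu^2 .$$

### A.2 Proof of Theorem 1

For plain rounds, read $s=n-5f$ in this subsection. In both cases, the diameter bound of Lemma 1 is $(1-s/n)r$, and the constant of Lemma 2 is at most $f/s$. The parameters satisfy
$$Lr\le\min\{1,\sqrt\kappa\}\,G,\qquad\sqrt{f/s}=\tfrac sn\sqrt\kappa,\qquad\kappa\ge1/h .$$
We work on the event of Lemma 3.

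*Agreement.* We prove $\operatorname{diam}(\theta_t)\le r$ by induction. It holds for $t=1$. Assume it for $t$, and write
$$g_t^{(i)}=\nabla Q^{(i)}(\bar\theta_t)+\big(\nabla Q^{(i)}(\theta^{(i)}_t)-\nabla Q^{(i)}(\bar\theta_t)\big)+\xi_t^{(i)} .$$
Any family $u$ satisfies $\Gamma(u)\le\frac2h\sum_i\|u^{(i)}\|^2$. The middle term therefore has $\Gamma\le L^2\Gamma(\theta_t)\le L^2r^2$, and
$$\sqrt{\Gamma(g_t)}\le R+Lr+\sqrt2\,\nu\le2G.\tag{5}$$
Let $a_t^{(i)}$ be the trimmed mean computed by node $i$. By Lemma 2,
$$\|a_t^{(i)}-\bar g_t\|\le\frac{2s}n\sqrt\kappa\,G=\frac{sr}{2n\gamma}.$$
With Lemma 1, this gives $\operatorname{diam}(\theta_{t+1})\le(1-\frac sn)r+\frac snr=r$.

*Accuracy.* Define $e_t$ by $\bar\theta_{t+1}=\bar\theta_t-\gamma(\nabla Q(\bar\theta_t)+e_t)$. It collects the errors due to mixing, aggregation, model disagreement and noise:
$$\|e_t\|\le\frac{2fr}{n\gamma}+\frac{2s}n\sqrt\kappa\,G+Lr+\frac\nu{\sqrt h}\le\Big(\frac{8f+2s}n+\frac32\Big)\sqrt\kappa\,G\le\frac{25}6\sqrt\kappa\,G .$$
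The last step uses $3f+s\le n$. Summing (3) over $t$ yields
$$\frac1T\sum_t\|\nabla Q(\bar\theta_t)\|^2\le\frac{2\Delta}{\gamma T}+\Big(\frac{25}6\Big)^2\kappa G^2 .$$
Finally, $\|\nabla Q(\theta_t^{(i)})-\nabla Q(\bar\theta_t)\|\le Lr\le\sqrt\kappa\,G$. By Minkowski's inequality,
$$\frac1T\sum_t\|\nabla Q(\theta_t^{(i)})\|^2\le\Big(\sqrt{\tfrac{2\Delta}{\gamma T}}+\tfrac{31}6\sqrt\kappa\,G\Big)^2\le\frac{4\Delta}{\gamma T}+54\kappa G^2.\qquad∎$$

### A.3 Proofs of the lemmas

*Proof of Lemma 1.* Honest differences are not clipped. Node $i$ receives at most $f$ Byzantine messages and misses at most $f$ honest ones. Hence
$$x_+^{(i)}=\frac{h\bar x+fx^{(i)}}n+e^{(i)},\qquad\|e^{(i)}\|\le\frac{2fr}n .$$
This proves the bound on the mean and the bound $5fr/n$.

In a consistent round, every $j\in[n]$ has a single message $x^{(j)}$, chosen arbitrarily if nobody receives it. Let
$$M_z(x):=x+\operatorname{clip}_r(z-x)=z+(I-\operatorname{clip}_r)(x-z).$$
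For any Euclidean projection $P$ onto a closed convex set, $I-P$ is 1-Lipschitz. Thus $M_z$ is 1-Lipschitz. We have
$$x_+^{(i)}=\frac1n\sum_{j\in[n]}M_{x^{(j)}}(x^{(i)})-\frac1n\sum_{j\notin V_i}\operatorname{clip}_r(x^{(j)}-x^{(i)}).$$
Compare this expression for two honest nodes. In the first sum, the term of an honest $j$ equals $x^{(j)}$ for both. Each of the $f$ Byzantine terms differs by at most $r$. The second sum has norm at most $fr$ for each node. The distance is therefore at most $3fr/n$. ∎

*Proof of Lemma 2.* Fix a coordinate. Let $x_1\le\dots\le x_h$ be the honest values and $y_1\le\dots\le y_h$ the received ones. At most $f$ honest values are missed, and at most $f$ received values are Byzantine. So $x_{k-f}\le y_k\le x_{k+f}$ for $f<k\le h-f$.

The trimmed mean thus lies between the mean of the $h-2f$ smallest honest values and the mean of the $h-2f$ largest. Apply (4) with $z=h-2f=n-3f$, and sum over the coordinates. ∎

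*Proof of Lemma 3.* We use Bernstein's inequality in Hilbert space [20]. If $Z_k$ are independent and centered, with $\|Z_k\|\le M$ and $\sum_k\mathbb E\|Z_k\|^2\le v$, then
$$\Big\|\sum_kZ_k\Big\|\le\sqrt{2v\ell}+\tfrac23M\ell\quad\text{with probability at least }1-2e^{-\ell}.$$

The case $\sigma=0$ is trivial, so let $\sigma>0$. Fix $t$ and condition on the past. A stochastic gradient is within $2\sigma$ of its mean with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of a node's first $\lceil8\ell\rceil$ draws, except with probability $e^{-\ell}$. In that case a valid $g_0$ exists. Since two majorities intersect, every valid $g_0$ is within $6\sigma$ of the true gradient.

Condition on the points $g_0$ of the honest nodes, and assume that they all have this property. Then $\mathbb E\|X_k-g_0\|^2\le37\sigma^2$. Put $w:=\sigma\sqrt{h\ell/b}=\sqrt h\,\nu/20$. Since $(y-\tau)_+\le y^2/(4\tau)$,
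$$\|\mathbb E\,\xi_t^{(i)}\|\le\frac{37\sigma^2}{4\tau}\le\frac{10w}h .$$

Consider the sum $\sum_i(\xi_t^{(i)}-\mathbb E\,\xi_t^{(i)})\in\mathbb R^d$ and the concatenation $(\xi_t^{(i)}-\mathbb E\,\xi_t^{(i)})_i\in\mathbb R^{hd}$. Each is a sum of $hb$ independent centered vectors, with $M=2\tau/b$ and $v=37h\sigma^2/b$. Except with probability $4e^{-\ell}$, both have norm at most $(\sqrt{74}+\frac43)w\le10w$.

Adding the biases bounds both norms by $20w=\sqrt h\,\nu$. The total failure probability is at most $T(h+4)e^{-\ell}\le p$. ∎

### A.4 Variants

**Tighter agreement.** Given an iterate $\theta_t$, run $K$ further consistent mixing rounds with radii $(3f/n)^kr$, for $k=0,\dots,K-1$. By Lemma 1, the diameter drops to at most $(3f/n)^Kr$, and the mean moves by at most $2fr/s$. Since $f/s\le\sqrt\kappa$, the gradient at the mean changes by at most $2\sqrt\kappa\,G$. In the accuracy bound, $31/6$ becomes $43/6$, and $54$ becomes $103$.

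**Guarantee in expectation.** On the event of Lemma 3, the proof above shows that all iterates lie within $W:=2\gamma T\sqrt\epsilon+r$ of $\theta_1$. Projecting the outputs onto this ball changes nothing on that event. As $\|\nabla Q(\theta_1)\|^2\le2L\Delta$, the expected accuracy is then at most $\epsilon+p(4L\Delta+2L^2W^2)$. A polynomially small $p$ suffices.

**Uniform heterogeneity.** Under Assumption 3′, replace the trimmed mean by the node's own estimate $g_t^{(i)}$. Take $\gamma<s/(nL)$, and set
$$G':=R+2\sqrt h\,\nu,\qquad r:=\frac{\gamma nG'}{s-\gamma nL}.$$
If $\operatorname{diam}(\theta_t)\le r$, then $\operatorname{diam}(g_t)\le G'+Lr$, so
$$\operatorname{diam}(\theta_{t+1})\le(1-\tfrac sn)r+\gamma(G'+Lr)=r.$$
Moreover, $\|e_t\|\le\frac{2fr}{n\gamma}+Lr+\nu$, which tends to $2fR/s$ as $\gamma,\nu\to0$. By (3), this variant attains the constant $(2f/s)^2$.

## B Lower bounds

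### B.1 A chain of executions

A *chain of length $m\ge2$* consists of integers $z_k\ge1$ and $u_k,w_k\ge0$, for $0\le k\le m$, such that
$$z_{k-1}+z_k=h\quad(k\ge1),\qquad u_k+z_k+w_k=h,\qquad u_0=w_m=0 .$$
It is *plain* if $u_{k-1}\le f$ and $w_k\le f$ for all $1\le k\le m$. It is *consistent* if $u_{k-1}+w_k\le f$ for all such $k$.

Given points $x_0,\dots,x_m$ on a line through $\theta_1=0$, define *instance $k$*, for $1\le k\le m$, as follows. It has $z_{k-1}$ honest nodes with loss $\frac12\|\theta-x_{k-1}\|^2$ and $z_k$ honest nodes with loss $\frac12\|\theta-x_k\|^2$. Gradients are exact. Then
$$\nabla Q(\theta)=\theta-\mu_k,\qquad\mu_k:=\frac{z_{k-1}x_{k-1}+z_kx_k}h .$$
With $\delta:=\|x_k-x_{k-1}\|$, the honest gradients have diameter $\delta$, and $\Gamma=2z_{k-1}z_k\delta^2/h^2\le\delta^2/2$. We take $L=1$, $\sigma=0$ and $\Delta\ge\max_k\|\mu_k\|^2/2$.

**Lemma 4.** *Fix a plain (resp. consistent) chain and an algorithm for plain (resp. consistent) rounds. Suppose that it has accuracy $\epsilon$ on instances $1$ and $m$, and agreement $\rho$ on instances $2,\dots,m-1$. Suppose that each guarantee holds with probability greater than $1-1/m$, for every placement of the nodes and every adversary. Then*
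$$\|\mu_m-\mu_1\|\le2\sqrt\epsilon+(m-2)\rho .$$

*Proof.* Lay out consecutive intervals of integers $S_0,\dots,S_m$, of sizes $z_0,\dots,z_m$. Each $q\in S_k$ is a virtual node. It runs the algorithm with identity $q\bmod n$ and loss $\frac12\|\theta-x_k\|^2$.

In every round, this node hears $S_k$, the $u_k$ integers immediately to the left of $S_k$, and the $w_k$ integers immediately to its right. These virtual nodes exist, because $u_k,w_k\le h-z_k$ and $u_0=w_m=0$. They are $h$ consecutive integers, so their identities are distinct. The virtual system is therefore well defined.

Fix $k\ge1$, and declare the identities of the $h$ nodes in $S_{k-1}\cup S_k$ honest. The other virtual nodes that they hear are the $u_{k-1}$ integers just left of this interval and the $w_k$ integers just right of it. If $u_{k-1},w_k\le f$, none of these has an honest identity. If $u_{k-1}+w_k\le f$, their identities are also pairwise distinct.

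The adversary can thus simulate the rest of the virtual system and deliver its messages through the Byzantine nodes. For a consistent chain, it never equivocates. Hence $S_{k-1}\cup S_k$ behaves as the honest set of a legal execution of instance $k$.

By a union bound, some outcome of the virtual system satisfies all $m$ guarantees. For $1\le k<m$, let $Y_k$ be the output list of one node of $S_k$ in this outcome. Measure lists in the norm $|Y|:=(\frac1T\sum_t\|Y_t\|^2)^{1/2}$, and view points as constant lists. Accuracy gives $|Y_1-\mu_1|\le\sqrt\epsilon$ and $|Y_{m-1}-\mu_m|\le\sqrt\epsilon$. Agreement gives $|Y_k-Y_{k-1}|\le\rho$ for $2\le k\le m-1$. The triangle inequality concludes the proof. ∎

**Chains for $n>3f$.** For $1\le J\le N$, set $m=2J$ and choose:

| $k$ | $z_k$ | $u_k$ | $w_k$ |
|---|---|---|---|
| $2i$, for $0\le i\le J$ | $h-Js$ | $is$ | $(J-i)s$ |
| $2i-1$, for $1\le i\le J$ | $Js$ | $f-(J-i)s$ | $f-(i-1)s$ |

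Since $(J-1)s\le f$ and $h=2f+s$, all entries are non-negative, each $z_k$ is positive, and each row sums to $h$. Also $u_0=w_m=0$, and $u_{k-1}+w_k=f$ for all $k\ge1$. So this chain is consistent.

### B.2 Proof of the lower bounds in Theorem 2

Use the chain above with $x_k=k\delta$. Then $\mu_1=Js\delta/h$ and $\mu_m=2J\delta-Js\delta/h$, so
$$\mu_m-\mu_1=\frac{4fJ\delta}h .$$
Suppose that $c$ is attainable and that the instances satisfy the relevant heterogeneity assumption. Apply Lemma 4 with $p<1/m$, and let $\epsilon,\rho\to0$. We obtain
$$\sqrt c\,R\ge\frac{2fJ\delta}h .$$

- Under Assumption 3′, take $J=N$ and $\delta=R$. This gives $c_\infty\ge C^2$.
- Under Assumption 3, take $J=N$ and $\delta=\sqrt2R$. With (2), this gives $c_2\ge2C^2\ge\frac{8f^2}{9s^2}$.
- Under Assumption 3, we may also take $J=1$ and $\delta=Rh/(2\sqrt{fs})$, since then $\Gamma=4fs\delta^2/h^2=R^2$. This gives $c_2\ge f/s$.

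Therefore
$$\frac{fn}{s^2}=\frac fs+\frac{3f^2}{s^2}\le\Big(1+\frac{27}8\Big)c_2\le5c_2.\qquad∎$$

### B.3 Proof of Theorem 3

(i) Let the sizes $z_k$ alternate between $\lfloor h/2\rfloor$ and $\lceil h/2\rceil$. If $n\le5f$, then $h-z_k\le2f$, so for $0<k<m$ we can split $h-z_k$ into $u_k,w_k\le f$. This gives a plain chain of any length. If $n\le3f$, then $h-z_k\le f$, and taking $u_k=0$ for $k<m$ gives a consistent chain of any length.

With $x_k=kR$, we have $\mu_m-\mu_1\ge(m-2)R$. By Lemma 4, an attainable $c$ would satisfy $2\sqrt c\ge m-2$ for every $m$, which is impossible.

(ii) Here $N\ge2$. Use the chain of Section B.1 with $J=N$. Set $x_0=0$, $x_k=(k-1)R$ for $1\le k<m$, and $x_m=x_{m-1}$. Instances $1$ and $m$ have identical honest losses, and $\mu_m-\mu_1=(2N-2)R$. Lemma 4 gives the claim.

(iii) Suppose that such a reduction exists, and consider the instances used in (ii). Each node reads its minimizer from one gradient, and the nodes iterate the reduction on these points. After finitely many repetitions, the diameter is at most $R/2$. If the inputs are identical, then $\Gamma=0$ and they never move. Lemma 4 thus applies with $\epsilon=0$ and $\rho=R/2$. It gives $(2N-2)R\le(N-1)R$, a contradiction. ∎

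## C Upper bounds in Theorem 2

We first solve an averaging problem. Honest nodes hold inputs $x^{(i)}\in\mathbb Q^d$, with the promise that $\operatorname{diam}(x)\le R$ (the *uniform case*) or $\Gamma(x)\le R^2$ (the *mean-square case*). Set
$$D:=2CR\ \text{ in the uniform case},\qquad D:=\frac{8R\sqrt{fn}}s\ \text{ in the mean-square case},$$
and let $\beta:=D\sqrt{\frac d{2(d+1)}}$.

**Proposition 1.** *Let $n>3f$ and $\rho>0$. There is a deterministic protocol, using finitely many consistent rounds, with the following guarantee under the promise. The honest outputs are within $\rho$ of each other and within $\beta$ of $\bar x$.*

### C.1 The indistinguishability graph

We use the full-information protocol. A node's state at time $0$ is its identity and input. In round $t$ it broadcasts its state at time $t-1$. Its state at time $t$ consists of its previous state and the labelled messages it received. Messages are finite strings, so there are countably many states and no measurability issue arises.

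A *$t$-round execution* $A$ specifies the honest set, inputs satisfying the promise, and the adversary's choices in $t$ consistent rounds. Let $\mu(A)$ be its honest mean.

Two $t$-round executions are *linked* if some node is honest in both and has the same state at time $t$ in both. Links define a graph on the $t$-round executions. For executions of at least $t$ rounds, let $d_t(A,B)\in\mathbb N\cup\{\infty\}$ be the graph distance between their truncations to $t$ rounds. Truncation preserves links, so $d_{t-1}\le d_t$.

A path $A_1,\dots,A_m$ of $t$-round executions, with $t\ge1$ and $m\ge2$, is *taut* if the $(t-1)$-round truncations of $A_k$ and $A_{k'}$ are not linked whenever $k'\ge k+2$. For $1\le k<m$, let $S_k$ be the set of nodes that are honest in both $A_k$ and $A_{k+1}$ and have the same state at time $t-1$ in both. Let $z_k:=|S_k|$.

**Lemma 5.** *A taut path satisfies $m\le2N$ and*
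$$z_k+z_{k'}\ge(k'-k+2)\,s\qquad\text{for }1\le k\le k'<m.\tag{6}$$

*Proof.* For each $k<m$, choose a node that links $A_k$ and $A_{k+1}$. Let $W_k$ be the set of $h$ senders it hears in round $t$. By consistency, each $q\in W_k$ has a single round-$t$ message in each execution, and this message is the same in $A_k$ and $A_{k+1}$.

Fix a node $q$ and a maximal run of consecutive indices $k$ with $q\in W_k$. If the run has $e$ indices, it involves $e+1$ executions, and $q$ sends the same round-$t$ message in all of them.

Suppose that $q$ is honest in two of these executions. Its message is its state, so it has the same state at time $t-1$ in both. By tautness, the two executions are consecutive, say $A_k$ and $A_{k+1}$, and then $q\in S_k$. Three executions cannot be pairwise consecutive, so there are only two cases.

- Node $q$ is honest in at most one execution of the run. It is then Byzantine in at least $e$ of them.
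- Node $q$ is honest in exactly two. It is then Byzantine in $e-1$ of them, and $q\in S_k$ for some index $k$ of the run.

In both cases, the number of indices of the run with $q\notin S_k$ is at most the number of its executions in which $q$ is Byzantine. Distinct maximal runs involve disjoint sets of executions, and each execution has $f$ Byzantine nodes. Summing over runs and over $q$ gives
$$\sum_{k=1}^{m-1}(h-z_k)\le\sum_{k=1}^{m-1}|W_k\setminus S_k|\le mf.\tag{7}$$

For $1<k<m$, the sets $S_{k-1}$ and $S_k$ consist of honest nodes of $A_k$, and tautness makes them disjoint. So $z_{k-1}+z_k\le h$. Together with (7),
$$2(m-1)h-2mf\le2\sum_kz_k\le z_1+z_{m-1}+(m-2)h .$$
Thus $z_1+z_{m-1}\ge m(h-2f)=ms$. Subpaths of a taut path are taut, and applying this bound to $A_k,\dots,A_{k'+1}$ proves (6).

Finally, suppose that a taut path has $2N+1$ executions. Pairing consecutive terms gives $\sum_{k=1}^{2N}z_k\le Nh$. Then (7) gives $Nh\le(2N+1)f$, that is, $Ns\le f$. This contradicts the definition of $N$. Any longer taut path would contain such a subpath, so $m\le2N$. ∎

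**Lemma 6.** *If $d_K(A,B)\le K$, then $\|\mu(A)-\mu(B)\|\le D$.*

*Proof.* If $d_0(A,B)=0$, the two executions have the same honest set and inputs. Otherwise $1\le d_0\le\dots\le d_K\le K$, so $d_t=d_{t-1}$ for some $t\in[K]$.

Take a shortest path $A_1,\dots,A_m$ between the $t$-round truncations of $A$ and $B$. It is taut, since a link between non-consecutive truncations would give $d_{t-1}<d_t$. By (6), each $z_k$ is at least $s$. Let $y_k$ be the mean input of $S_k$, which is the same in $A_k$ and $A_{k+1}$.

*Uniform case.* For $1<k<m$, both $y_{k-1}$ and $y_k$ are means of honest inputs of $A_k$, so $\|y_k-y_{k-1}\|\le R$. At the two ends,
$$\|\mu(A_1)-y_1\|\le\Big(1-\frac{z_1}h\Big)R,\qquad\|\mu(A_m)-y_{m-1}\|\le\Big(1-\frac{z_{m-1}}h\Big)R .$$
By Lemma 5,
$$\|\mu(A)-\mu(B)\|\le\Big(m-\frac{z_1+z_{m-1}}h\Big)R\le m\Big(1-\frac sh\Big)R=\frac{2fm}hR\le2CR .$$

*Mean-square case.* Since $h-z_k\le2f$, inequality (4) places both $\mu(A_k)$ and $\mu(A_{k+1})$ within $R\sqrt{f/z_k}$ of $y_k$.

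Sort the sizes as $z_{(1)}\le\dots\le z_{(m-1)}$. The indices of the $i$ smallest sizes include some $k\le k'$ with $k'-k\ge i-1$. So (6) gives $2z_{(i)}\ge(i+1)s$. Using $m\le2N\le2n/s$,
$$\|\mu(A)-\mu(B)\|\le2R\sqrt{\frac{2f}s}\,\sum_{i=1}^{m-1}\frac1{\sqrt{i+1}}\le4R\sqrt{\frac{2fm}s}\le\frac{8R\sqrt{fn}}s.\qquad∎$$

### C.2 Proof of Proposition 1

For a non-empty bounded set $P\subset\mathbb R^d$, let $o(P)$ and $\operatorname{rad}(P)$ be the center and radius of its smallest enclosing ball. Jung's theorem [14] states that $\operatorname{rad}(P)\le\operatorname{diam}(P)\sqrt{d/(2d+2)}$.

The function $y\mapsto\sup_{x\in P}\|x-y\|^2$ is 2-strongly convex and is minimized at $o(P)$. Evaluating it at $o(P')$ shows that, for bounded $P'\supseteq P$,
$$\|o(P')-o(P)\|^2\le\operatorname{rad}(P')^2-\operatorname{rad}(P)^2.\tag{8}$$

Choose an integer $J\ge\max\{1,9\beta^2/\rho^2\}$, and run $K=2J+1$ rounds. For a final state $v$ and $0\le k\le J$, let $P_k(v)$ be the set of means $\mu(B)$, where $B$ ranges over the $K$-round executions within distance $k$ of some execution in which $v$ is an honest final state. A node in state $v$ outputs
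$$\phi(v):=\frac1J\sum_{k=0}^{J-1}o\big(P_k(v)\big).$$
If $v$ cannot occur under the promise, the node outputs its input.

*Distance to the mean.* Any two executions containing $v$ are linked. So any two executions contributing to $P_k(v)$ are at distance at most $2k+1\le K$. By Lemma 6 and Jung's theorem, $\operatorname{rad}(P_k(v))\le\beta$. The true mean belongs to every $P_k(v)$, so $\|\phi(v)-\bar x\|\le\beta$.

*Agreement.* Let $v$ and $v'$ be honest final states of the same execution. Every execution containing $v$ is linked to this one, which contains $v'$. Thus $P_k(v)\subseteq P_{k+1}(v')$, and symmetrically $P_k(v')\subseteq P_{k+1}(v)$.

Apply (8) to both inclusions and sum over $k<J$. The radii telescope, and dropping non-negative terms leaves
$$\sum_{k<J}\big\|o(P_k(v))-o(P_{k+1}(v'))\big\|^2\le2\beta^2 .$$
Inequality (8) also gives $\|o(P_J(v'))-o(P_0(v'))\|\le\beta$. Now
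$$J\big(\phi(v)-\phi(v')\big)=\sum_{k<J}\big(o(P_k(v))-o(P_{k+1}(v'))\big)+o(P_J(v'))-o(P_0(v')).$$
By Cauchy–Schwarz,
$$\|\phi(v)-\phi(v')\|\le\beta\Big(\sqrt{\frac2J}+\frac1J\Big)\le\frac{3\beta}{\sqrt J}\le\rho.\qquad∎$$

### C.3 From averaging to learning

Let $c:=\frac{2d}{d+1}C^2$ in the uniform case and $c:=32fn/s^2$ in the mean-square case. In both cases $\beta\le\sqrt c\,R$. Fix $\rho$, $T$ and $b$, define $\nu$ as in Theorem 1, and put
$$R':=R+3L\rho+2\sqrt h\,\nu .$$

In iteration $t$, each node computes the estimate (1) and rounds it to a rational vector within distance $L\rho$. The nodes run the protocol of Proposition 1 on these vectors, with promise $R'$ and precision $L\rho/T$. Node $i$ obtains $\phi_t^{(i)}$ and sets $\theta_{t+1}^{(i)}=\theta_t^{(i)}-\phi_t^{(i)}/L$.

On the event of Lemma 3, we have $\operatorname{diam}(\theta_t)\le(t-1)\rho/T$ by induction. Indeed, while $\operatorname{diam}(\theta_t)\le\rho$, the spread of the inputs, measured by $\operatorname{diam}$ or by $\sqrt\Gamma$, exceeds $R$ by at most the sum of

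- $L\rho$ for model disagreement, by smoothness as in (5);
- $2L\rho$ for rounding;
- $2\sqrt h\,\nu$ for noise.

The promise therefore holds, and the update adds at most $\rho/T$ to the diameter.

Moreover, $\|\phi_t^{(i)}-\nabla Q(\theta_t^{(i)})\|\le\sqrt c\,R'+2L\rho+\nu$. Summing (3) along the trajectory of node $i$ gives
$$\frac1T\sum_t\|\nabla Q(\theta_t^{(i)})\|^2\le\frac{2L\Delta}T+\big(\sqrt c\,R'+2L\rho+\nu\big)^2 .$$
Take $\rho$ small, then $T$ large, then $b$ large. The right-hand side falls below $cR^2+\epsilon$, so $c$ is attainable. This completes the proof of Theorem 2. ∎
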